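# The Exact Trade-off between Polynomial-space Dimension and PAC Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà, López-Valdés, Mayordomo and Vinodchandran proved that a concept class that is PAC learnable in space $O(2^n)$ from $o(2^n)$ examples has polynomial-space dimension zero. We replace this implication by an exact two-sided relation. Firstly, a class learnable in exponential space to error $\epsilon$ from $\tau2^n/\epsilon$ examples, for small $\epsilon$, has polynomial-space dimension at most the binary entropy of $e\tau$. This is optimal for every $\tau$ up to $1/(2e)$, where all classes become learnable, and it holds even for learners that succeed with probability $2^{-o(2^n)}$. Secondly, we prove an optimal converse that turns gales into learning algorithms. We thereby determine all pairs (strong dimension, $\tau$) that occur. In particular, polynomial-space strong dimension zero is equivalent to learnability from $o(1/\epsilon)2^n$ examples. Thirdly, we extend the known bound for membership queries to approximate learners that also receive random examples.

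## 1 Introduction

In Valiant's Probably Approximately Correct (PAC) model [19], a concept class is judged by the resources needed to learn it from random examples. In Lutz's resource-bounded dimension [16], and in the strong dimension of Athreya et al. [1], it is judged by how fast a gambler can profit by betting on its members. This paper determines how much each of these quantities says about the other when the resource is space.

Lindner, Schuler and Watanabe [14] showed that PAC learnable subclasses of P/poly have EXP-measure zero if EXP $\ne$ MA, and Hitchcock [10] obtained dimension bounds from on-line learning. Our starting point is the work of Gavaldà, López-Valdés, Mayordomo and Vinodchandran [6]. In its general form, their Theorem 4.1 states that a class learnable in space $O(2^n)$ from $o(2^n)$ examples has pspace-dimension zero. Their Theorem 4.5 bounds the dimension by $\alpha$ when $\alpha2^n$ examples are used. In both, the sample bound is assumed for every fixed error $\epsilon$. In another direction, Hitchcock and Vinodchandran [12] and Hitchcock, Sekoni and Shafei [11] reduce the gambler's resources for classes with short, efficiently decodable descriptions. For instance, P/poly has #P-strong dimension zero [11].

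We attach to each class $\mathcal C$ a *sample coefficient* $\tau(\mathcal C)$, the best constant $\tau$ in a sample bound $\tau2^n/\epsilon$ for small $\epsilon$. It always lies in $[0,1/(2e)]$. Our main results are

$$\dim_{\rm pspace}(\mathcal C)\le H(e\tau(\mathcal C)),\qquad \operatorname{Dim}_{\rm pspace}(\mathcal C)\le\Theta(e\tau(\mathcal C)),\qquad \tau(\mathcal C)\le f\big(2\operatorname{Dim}_{\rm pspace}(\mathcal C)\big),$$

where $H$ is the binary entropy and $\Theta,f$ are explicit functions given in Section 2. The first inequality is attained for every value of $\tau$. The other two describe exactly the set of possible pairs $(\operatorname{Dim}_{\rm pspace},\tau)$. The extremal classes come from sparse sets and from polynomials of bounded degree over GF(2).

Both PAC theorems of [6] quoted above concern the single point $\tau=0$. There we weaken the hypothesis to $o(1/\epsilon)2^n$ examples, strengthen the conclusion to strong dimension zero, and prove the converse. In particular, the bound $\alpha$ of their Theorem 4.5 can be replaced by $0$. Finally, we extend their results on membership queries.

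Classical estimates, combined with the standard facts of Section 2.3, give bounds of a similar shape. These would suffice for the case $\tau=0$, but they lose in both directions. Sauer's lemma [18] together with the lower bounds for shattered sets [5, 4] gives at best $H(2e\tau)$, which is trivial on half of the range of $\tau$. Occam's razor [3] gives $r\ln2$ in place of $f(r)\le r/2$. For the optimal bounds we use dense subgraphs of the hypercube instead of shattered sets, and we construct a new learner for finite classes.

## 2 Preliminaries

We write $\#A$ for cardinality and $\log$ for the binary logarithm. Throughout, $N=2^n$ and $X=\{0,1\}^n$. A *concept* is a function $c:X\to\{0,1\}$, identified with its table of $N$ bits in lexicographical order. A language $L$ is identified with the sequence $L^{=0}L^{=1}\cdots$ of its concepts. A *concept class* is a set of languages. A family $\{\mathcal C_n\}$ of sets of concepts stands for the class of all $L$ with $L^{=n}\in\mathcal C_n$ for every $n$.

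Let $H(p)$ be the binary entropy for $0\le p\le1/2$, and **put $H(p)=1$ for $p\ge1/2$**. Then $H$ is concave and nondecreasing, and $\ell H(k/\ell)$ is nondecreasing in $k$ and $\ell$. At most $2^{\ell H(k/\ell)}$ strings of length $\ell$ have at most $k$ ones. Define

$$\Theta(p)=\max_{0\le t\le1}\frac{H(p)+tH(p/t)}{1+t},\qquad
f(r)=\begin{cases}\frac{1-r}{2}\ln\frac1{1-r}&\text{if }0\le r\le1-1/e,\\[2pt] \frac1{2e}&\text{if }r\ge1-1/e,\end{cases}$$

where $tH(p/t)=0$ at $t=0$. Both functions are continuous, nondecreasing and zero only at $0$. Also $H(p)\le\Theta(p)\le\min\{1,2H(p)\}$.

We use McDiarmid's inequality [17]: if a function of $m$ independent variables changes by at most 1 when one variable changes, then it deviates from its mean by $v$ or more with probability at most $2e^{-2v^2/m}$.

### 2.1 Effective dimension

**Definition.** An *$s$-gale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(w0)+d(w1)=2^sd(w)$. It *succeeds* on $L$ if it is unbounded on the prefixes of $L$. It *succeeds strongly* if it tends to infinity on them.

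**Definition.** [16, 1] The dimension $\dim_{\rm pspace}(\mathcal C)$ is the infimum of the $s$ for which some $s$-gale, approximable to within $2^{-k}$ in space polynomial in $|w|+k$, succeeds on all of $\mathcal C$. The *strong dimension* $\operatorname{Dim}_{\rm pspace}(\mathcal C)$ is defined in the same way with strong success.

We omit the subscript from now on. Always $\dim(\mathcal C)\le\operatorname{Dim}(\mathcal C)\le1$.

### 2.2 The learning model

A *learner* is a randomized algorithm that receives $n$ and a list of labelled examples, works in space polynomial in $N$, always halts, and outputs the table of a hypothesis $h$. This allows any representation of hypotheses that can be evaluated within that space; the proofs in [6] also need such an evaluation. The output probabilities of a learner can be approximated to polynomially many bits in space polynomial in $N$, by repeated squaring of its transition matrix. The error of $h$ for the target $c$ under the distribution $D$ is $\operatorname{err}_D(h,c)=\Pr_{x\sim D}[h(x)\ne c(x)]$.

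**Definition.** Let $\alpha,\epsilon>0$ be rational. A class $\mathcal C$ is *$(\alpha,\epsilon)$-learnable* if some learner has the following property. For each $L\in\mathcal C$, all sufficiently large $n$ and every distribution $D$ on $X$, given $m=\lceil\alpha N\rceil$ independent examples from $D$ labelled by $L^{=n}$, it achieves error at most $\epsilon$ with probability at least $1/2$.

**Definition.** Let $\alpha(\epsilon)$ be the infimum of the $\alpha$ for which $\mathcal C$ is $(\alpha,\epsilon)$-learnable. The *sample coefficient* of $\mathcal C$ is $\tau(\mathcal C)=\liminf_{\epsilon\to0}\epsilon\,\alpha(\epsilon)$.

A learner may ignore examples. Hence

$$\text{for every }\tau'>\tau(\mathcal C),\ \mathcal C\text{ is }(\alpha,\epsilon)\text{-learnable for some }\alpha\ge1\text{ and }\epsilon\text{ with }\alpha\epsilon<\tau'.\tag{1}$$

Given $D$, put $\lambda_x=mD(x)$, and let $U_i$ be the set of instances absent from the first $i$ examples. Then $\Pr[x\in U_i]\le e^{-\lambda_xi/m}$. The events $x\in U_i$ are pairwise negatively correlated, because $1-D(x)-D(y)\le(1-D(x))(1-D(y))$.

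Let $\mathcal B_p$ be the class of languages with at most $p2^n$ strings of length $n$ for all sufficiently large $n$. The next fact is the usual missing-mass estimate (see [2]).

**Proposition 2.1** *The class $\mathcal B_p$ is $(\alpha,\epsilon)$-learnable if $\alpha\epsilon>p/e$. Every class is $(\alpha,\epsilon)$-learnable if $\alpha\epsilon>1/(2e)$.*

**Proof.** Memorize the sample. On $U_m$ answer $0$ in the first case, and toss independent fair coins in the second. Since $\lambda e^{-\lambda}\le1/e$, the mean of $m\operatorname{err}_D(h,c)$ is at most $pN/e$ and $N/(2e)$, respectively. Its variance is at most $\sum_x\lambda_x^2e^{-\lambda_x}\le N$. Apply Chebyshev's inequality. □

### 2.3 Dimension of concept classes

We need three standard facts. The first two are versions of the relation between dimension and entropy rates (see [12]).

**Definition.** A *cover* of $\mathcal C$ is a sequence of nonempty sets $F_n\subseteq\{0,1\}^N$, decidable in space polynomial in $N$, such that each $L\in\mathcal C$ has $L^{=n}\in F_n$ for all sufficiently large $n$. We write $\pi_n(\ell)$ for the number of distinct prefixes of length $\ell$ of members of $F_n$.

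**Lemma 2.2** *For every cover of $\mathcal C$,*

$$\dim(\mathcal C)\le\limsup_n\frac{\log\#F_n}{N},\qquad
\operatorname{Dim}(\mathcal C)\le\limsup_n\max_{0\le\ell\le N}\frac{\sum_{i<n}\log\#F_i+\log\pi_n(\ell)}{N+\ell}.$$

**Proof.** Generate a random language as follows, independently for each $n$. Choose $\ell\in\{0,\dots,N\}$ uniformly, choose one of the $\pi_n(\ell)$ prefixes uniformly, and complete it to $N$ bits with fair coins. Let $\mu(w)$ be the probability that the language begins with $w$. For rational $s$, the function $2^{s|w|}\mu(w)$ is an $s$-gale computable in polynomial space.

The choice $\ell=0$ makes $\mu$ positive everywhere. So if $w$ is the prefix of $L\in\mathcal C$ of length $N-1+\ell$, then

$$-\log\mu(w)\le\sum_{i<n}\log\#F_i+\log\pi_n(\ell)+O(n^2),$$

with a constant that depends on $L$. This gives the second bound. Taking $\ell=N$ gives the first. □

**Lemma 2.3** *If $\operatorname{Dim}(\mathcal C)<s$, then $\mathcal C$ has a cover with $\#F_n=O(2^{2sN})$.*

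**Proof.** Let $d$ be a polynomial-space $s'$-gale, $s'<s$, that succeeds strongly on $\mathcal C$. Let $\hat d$ approximate it to within 1. Let $F_n$ consist of $0^N$ and all $c$ such that $\hat d(wc)\ge2$ for some $w$ of length $N-1$. This is a cover. The values of $d$ on strings of length $2N-1$ sum to $O(2^{2sN})$, which bounds the number of such strings with value at least 1. □

**Lemma 2.4** *Let the bits of a random language be independent, the $i$-th being 1 with probability $q_i$, where the $q_i$ lie in a finite subset of $[0,1/2]$. If this language is in $\mathcal C$ almost surely, then*

$$\dim(\mathcal C)\ge\liminf_\ell\frac1\ell\sum_{i<\ell}H(q_i),\qquad\operatorname{Dim}(\mathcal C)\ge\limsup_\ell\frac1\ell\sum_{i<\ell}H(q_i).$$

**Proof.** Let $w_\ell$ be the random prefix of length $\ell$, and let $\nu(w_\ell)$ be its probability. For an $s$-gale $d$, the process $2^{-s\ell}d(w_\ell)/\nu(w_\ell)$ is a nonnegative supermartingale, so it is almost surely bounded. By the strong law of large numbers, almost surely $-\log\nu(w_\ell)=\sum_{i<\ell}H(q_i)+o(\ell)$. Hence $\log d(w_\ell)\le s\ell-\sum_{i<\ell}H(q_i)+o(\ell)$ almost surely, and both claims follow. □

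## 3 Dimension and PAC learning

This section bounds both dimensions of a class in terms of its sample complexity. We then show that the bounds are attained for every value of the sample coefficient.

**Theorem 3.1** *For every concept class $\mathcal C$,*

$$\dim(\mathcal C)\le H(e\tau(\mathcal C))\qquad\text{and}\qquad\operatorname{Dim}(\mathcal C)\le\Theta(e\tau(\mathcal C)).$$

*More precisely, if $\mathcal C$ is $(\alpha,\epsilon)$-learnable for a single pair with $\alpha\ge1$, even with the success probability $1/2$ replaced by $2^{-o(N)}$, then $\dim(\mathcal C)\le H(e\alpha\epsilon)$ and $\operatorname{Dim}(\mathcal C)\le\Theta(e\alpha\epsilon)$.*

**Proof.** By (1) and continuity, the second statement implies the first. We may assume $e\alpha\epsilon<1/2$. Fix a rational $p$ with $e\alpha\epsilon<p<1/2$, and let $k=\lfloor pN\rfloor$. Throughout, $n$ is large.

Let $x_0=0^n$. For $S\subseteq X\setminus\{x_0\}$, let $D_S$ give mass $1/m$ to each point of $S$ and the remaining mass to $x_0$. This is possible because $m\ge N$. Distributions with one heavy point are used in the same way in [5, 4]. Let $P(c,S)$ be the probability that the learner achieves error at most $\epsilon$ for the target $c$ under $D_S$.

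For a set $G$ of functions on $S$, an *edge in direction $x$* is a pair of members of $G$ that differ only at $x$. This defines the one-inclusion graph of [9]. Let $E(G)$ be its number of edges. Write $F|_S$ for the set of restrictions to $S$ of members of $F$.

The first lemma says that a large set has a restriction with many edges. Averaging over restrictions is familiar from Haussler's packing argument [7].

**Lemma 3.2** *Let $F\subseteq\{0,1\}^T$ with $\#T=\ell$. If $E(F|_S)\le k\,\#F|_S$ for every $S\subseteq T$, then $\#F\le(2k+1)2^{\ell H(k/\ell)}$.*

**Proof.** This is trivial for $\ell\le2k$, so let $\ell>2k$. Let $a_j$ be the average of $\#F|_S$ over the subsets $S$ of size $j$. The number of edges of $F|_S$ in direction $x$ is $\#F|_S-\#F|_{S\setminus\{x\}}$. Summing over $x$ and averaging over $S$ gives $j(a_j-a_{j-1})\le ka_j$. Since $a_{2k}\le4^k$,

$$\#F=a_\ell\le4^k\prod_{j=2k+1}^{\ell}\frac j{j-k}=4^k\binom\ell k\Big/\binom{2k}k\le(2k+1)\binom\ell k.\qquad\square$$

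The second lemma says that such a restriction makes the learner fail with overwhelming probability.

**Lemma 3.3** *There is a rational $\kappa\in(0,1)$, depending only on $\alpha,\epsilon,p$, such that the following holds for large $n$. Let $F$ be a nonempty set of concepts with a common value at $x_0$, and let $S\subseteq X\setminus\{x_0\}$ satisfy $E(F|_S)\ge k\,\#F|_S$. Then $P(c,S)\le2^{-\kappa N}$ for some $c\in F$.*

**Proof.** Let $G$ be a minimal nonempty subset of $F|_S$ with $E(G)\ge k\,\#G$. By minimality, for every nonempty $Y\subseteq G$ the number of edges of $G$ that meet $Y$ is

$$E(G)-E(G\setminus Y)\ge k\,\#Y.$$

By Hall's theorem we can assign to each $c\in G$ exactly $k$ of its incident edges, with no edge assigned twice. Let $O(c)\subseteq S$ be the set of their $k$ directions.

Fix the instances in the sample and the learner's coins, and put $U=U_m\cap S$. Each $c\in G$ determines all the labels, and so determines a hypothesis $h_c$. Let

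$$w(c)=\#\{x\in U: h_c(x)\ne c(x)\},\qquad G_j=\{c\in G:w(c)\le j\}.$$

The endpoints of an edge in a direction $x\in U$ produce the same hypothesis. Exactly one of them disagrees with it at $x$, and its value of $w$ is larger by one. Charge the edge to that endpoint. A vertex $c$ is charged at most $w(c)$ edges, and an edge that meets $G_j$ is charged to a vertex of $G_{j+1}$. Therefore

$$\sum_{c\in G_j}\#(O(c)\cap U)\le(j+1)\,\#G_{j+1}.\tag{2}$$

Now let the sample and the coins be random. Choose constants $\alpha\epsilon<\rho_1<\rho_2<p/e$. For each $c$, the mean of $\#(O(c)\cap U)$ is $k(1-1/m)^m=(p/e+o(1))N$. By McDiarmid's inequality, $\#(O(c)\cap U)<\rho_2N$ has probability at most some $b=2^{-\Omega(N)}$.

Let $g_j$ be the expectation of $\#G_j/\#G$. Taking expectations in (2) gives $\rho_2N(g_j-b)\le(j+1)g_{j+1}$. With $\theta=\rho_1/\rho_2<1$, it follows that

$$g_j\le b+\theta g_{j+1}\qquad\text{whenever }j+1\le\rho_1N.$$

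Start at $R=\lfloor\epsilon m\rfloor$ and apply this inequality $\lfloor\rho_1N\rfloor-R=\Omega(N)$ times. We get $g_R\le b/(1-\theta)+\theta^{\Omega(N)}\le2^{-\kappa N}$ for a suitable $\kappa$.

The error of $h_c$ is at least $w(c)/m$, so success on $c$ implies $c\in G_R$. Thus the average success probability over $G$ is at most $g_R$. □

We return to the theorem. Approximate each $P(c,S)$ to within $2^{-2N}$ in space polynomial in $N$. Let $F_n$ consist of $0^N$ and the concepts $c$ for which the approximation exceeds $2^{1-\lfloor\kappa N\rfloor}$ for every $S$. This is a cover of $\mathcal C$, because the learner succeeds with probability at least $2^{-o(N)}$.

Every nonzero $c\in F_n$ has $P(c,S)>2^{-\kappa N}$ for all $S$. Split these concepts into two sets according to their value at $x_0$. By Lemma 3.3, the restriction of either set to any $T\subseteq X\setminus\{x_0\}$ satisfies the hypothesis of Lemma 3.2. Hence

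$$\log\pi_n(\ell)\le\ell H(pN/\ell)+O(n)\qquad(0\le\ell\le N).\tag{3}$$

In particular, $\log\#F_n\le H(p)N+O(n)$ and $\sum_{i<n}\log\#F_i\le H(p)N+O(n^2)$. Lemma 2.2, with $\ell=tN$, gives $\dim(\mathcal C)\le H(p)$ and $\operatorname{Dim}(\mathcal C)\le\Theta(p)$. Let $p$ decrease to $e\alpha\epsilon$. □

The case $\tau=0$ already strengthens Theorems 4.1 and 4.5 of [6].

**Corollary 3.4** *If $\alpha(\epsilon)=o(1/\epsilon)$, then $\operatorname{Dim}(\mathcal C)=0$. In particular, this holds if for some constant $\alpha$, however large, $\mathcal C$ is learnable to every fixed error from $\alpha2^n$ examples in space $2^{O(n)}$.*

Sparse sets attain both bounds of Theorem 3.1.

**Theorem 3.5** *For $0\le p\le1/2$ we have $\tau(\mathcal B_p)=p/e$, $\dim(\mathcal B_p)=H(p)$ and $\operatorname{Dim}(\mathcal B_p)=\Theta(p)$.*

**Proof.** Proposition 2.1 and Theorem 3.1 give the three upper bounds, so assume $p>0$. Let $0<q<p$. A language with independent bits of bias $q$ is almost surely in $\mathcal B_p$, by McDiarmid's inequality and the Borel–Cantelli lemma. Lemma 2.4 gives $\dim(\mathcal B_p)\ge H(q)$. Hence $\dim(\mathcal B_p)=H(p)$, and Theorem 3.1 then forces $\tau(\mathcal B_p)=p/e$.

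For strong dimension, fix also $t\in(0,1]$. For each $j\ge1$, use bias $q$ at the lengths $4^j\le n<2\cdot4^j$. At length $n=2\cdot4^j$, use bias $\min\{q/t,1/2\}$ on the first $\lfloor tN\rfloor$ instances. Use bias 0 everywhere else. This language is again almost surely in $\mathcal B_p$.

The prefix that ends with those $\lfloor tN\rfloor$ instances has length $(1+t)N+O(1)$ and total entropy $(H(q)+tH(q/t)+o(1))N$. Apply Lemma 2.4, take the supremum over $t$, and let $q$ tend to $p$. □

## 4 PAC learning of classes of bounded dimension

This section goes in the opposite direction, from gales to learners. Its main theorem is a form of Occam's razor with the optimal constant. Together with Theorem 3.1, it determines the whole relation between strong dimension and the sample coefficient.

The learner averages predictions made from initial segments of the sample, as in on-line to batch conversions [15]. It pays for its mistakes with the shrinking of the set of consistent concepts, as in [8]. The new ingredient is a prediction rule that also takes into account the chance that an instance appears later in the sample.

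**Theorem 4.1** *For every concept class $\mathcal C$,*

$$\tau(\mathcal C)\le f(2\operatorname{Dim}(\mathcal C)).$$

*More precisely, if $\mathcal C$ has a cover with $\log\#F_n\le(r+o(1))N$, then $\mathcal C$ is $(\alpha,\epsilon)$-learnable whenever $\alpha\epsilon>f(r)$, with success probability tending to 1.*

**Proof.** The first statement follows from the second by Lemma 2.3 and continuity. If $\alpha\epsilon>1/(2e)$, use the learner of Proposition 2.1. Otherwise $r<1-1/e$. Since $f(1-e^{-a})=ae^{-a}/2$ for $a\le1$, we can fix a rational $a\in(0,1)$ with

$$r\le1-e^{-a},\qquad ae^{-a}/2<\alpha\epsilon.$$

For $t\in(0,1]$ and $q\in[0,1]$ define

$$W(t)=(1-a+ta)e^{ta},\qquad B(t)=\tfrac12ta^2e^{(t-1)a},\qquad z(q)=\min\Big\{1,\tfrac12\sqrt{\log(1/q)}\Big\},$$

$$\Psi_t(q)=\min_{\lambda>0}\Big(2(1-a)z(q)^2e^{t\lambda}+B(t)\frac{e^\lambda}{\lambda}\Big).$$

Taking $\lambda=1$ shows that $\Psi_t(q)<7$. Direct integration gives

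$$\int_0^1W(t)\,dt=1,\qquad\int_0^1B(t)\,dt=\frac{a-1+e^{-a}}2.\tag{4}$$

**Lemma 4.2** *For all $t\in(0,1]$ and $q\in[0,1]$ we have $\Psi_t(q)+\Psi_t(1-q)\ge W(t)$.*

**Proof.** We first show that $z(q)+z(1-q)\ge1$. Otherwise there is $v\in(-1,1)$ with $z(q)<(1+v)/2$ and $z(1-q)<(1-v)/2$. Then

$$1=q+(1-q)>2^{-(1+v)^2}+2^{-(1-v)^2}=2^{-v^2}\cosh(2v\ln2).$$

The function $y\mapsto\ln\cosh\sqrt y$ vanishes at 0 and is concave, because $(\tanh x)/x$ decreases for $x>0$. So $\cosh(2v\ln2)\ge\cosh(2\ln2)^{v^2}=(17/8)^{v^2}\ge2^{v^2}$, a contradiction.

Next define $g$ on $(0,1)$ by $g(e^{-t\lambda})=e^\lambda/\lambda$. Its derivative is

$$g'(e^{-t\lambda})=\frac{e^{(1+t)\lambda}(1-\lambda)}{t\lambda^2}.$$

The derivative of the right side with respect to $\lambda$ has the sign of $-(1+t)\lambda^2+(2+t)\lambda-2$. This quadratic is negative, since its discriminant is $t^2-4t-4<0$. Thus $g'$ is increasing, and $g$ is convex.

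Let $\lambda_0,\lambda_1$ attain the two minima. Put $y_b=e^{-t\lambda_b}$ and $y=(y_0+y_1)/2=e^{-t\lambda}$. By Cauchy–Schwarz,

$$\frac{z(q)^2}{y_0}+\frac{z(1-q)^2}{y_1}\ge\frac{(z(q)+z(1-q))^2}{y_0+y_1}\ge\frac1{2y}.$$

Also $g(y_0)+g(y_1)\ge2g(y)$. Therefore

$$\Psi_t(q)+\Psi_t(1-q)\ge(1-a)e^{t\lambda}+2B(t)e^\lambda/\lambda.$$

The right side is convex in $\lambda$. At $\lambda=a$ its derivative is zero and its value is $W(t)$. □

*The learner.* Let $x_1,\dots,x_m$ be the sampled instances. For $0\le i<m$ put $t_i=1-i/m$, and let $V_i$ be the set of members of $F_n$ consistent with the first $i$ examples. (If some $V_i$ is empty, output anything.) Let $q_{i,b}(x)$ be the fraction of $V_i$ that has value $b$ at $x$, and put

$$\psi_{i,b}(x)=\Psi_{t_i}(q_{i,b}(x)),\qquad Z=\sum_{i<m}W(t_i).$$

By (4), $Z=(1+o(1))m$. The hypothesis agrees with the sample on all sampled instances. Independently for each $x\in U_m$, the learner chooses $i$ with probability $W(t_i)/Z$, and then sets $h(x)=1-b$ with probability $\psi_{i,b}(x)/(\psi_{i,0}(x)+\psi_{i,1}(x))$.

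The fractions $q_{i,b}(x)$ are found by enumerating $F_n$. The minimum defining $\Psi_{t_i}$ is attained in $[B(t_i)/7,1]$, where $B(t_i)=\Omega(1/N)$, and the denominators above are at least $1-a$ by Lemma 4.2. So all these probabilities can be realized to within $N^{-3}$ in space polynomial in $N$. This changes the law of $h$ by $o(1)$ in total variation, and we may analyze the exact rule.

*The error.* Fix a target $c\in F_n$ and a distribution $D$. Abbreviate $\psi_i(x)=\psi_{i,c(x)}(x)$ and $z_i(x)=z(q_{i,c(x)}(x))$. By Lemma 4.2, given the sample, an instance $x\in U_m$ is misclassified with probability at most $Z^{-1}\sum_i\psi_i(x)$.

For random variables, write $Y\lesssim Y'$ if $\mathbb E\max\{Y-Y',0\}=o(N)$, uniformly in $c$, $D$ and any index $i$ that appears. This relation is transitive, and it is preserved by nonnegative combinations of bounded total weight.

Put $\Lambda=\frac12\ln N$, and let $U_i'$ be the set of $x\in U_i$ with $0<\lambda_x\le\Lambda$. The instances of $U_m\setminus U'_m$ contribute at most $N\Lambda e^{-\Lambda}=o(N)$ to the mean of $m\operatorname{err}_D(h,c)$. Given the sample, the contribution of $U_m'$ has variance at most $N\Lambda^2$. Hence

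$$m\operatorname{err}_D(h,c)\lesssim\frac1Z\sum_{i<m}\ \sum_{x\in U'_m}\lambda_x\psi_i(x).\tag{5}$$

Fix $i$ and condition on the first $i$ examples, which determine $\psi_i$. Each $x\in U'_i$ remains unseen with probability at most $e^{-t_i\lambda_x}$, and these events are pairwise negatively correlated. The inner sum in (5) thus has conditional variance at most $49N\Lambda^2$. It follows that

$$\sum_{x\in U'_m}\lambda_x\psi_i(x)\lesssim\sum_{x\in U_i'}\lambda_xe^{-t_i\lambda_x}\psi_i(x)\le2(1-a)\sum_{x\in X}\lambda_xz_i(x)^2+B(t_i)\sum_{x\in U_i'}e^{(1-t_i)\lambda_x}.\tag{6}$$

The last inequality comes from taking $\lambda=\lambda_x$ in the definition of $\Psi_{t_i}$.

Since $\Pr[x\in U_i]\le e^{-(1-t_i)\lambda_x}$, the last sum in (6) has mean at most $N$ and variance at most $Ne^\Lambda=N^{3/2}$. So

$$\sum_{x\in U_i'}e^{(1-t_i)\lambda_x}\lesssim N.\tag{7}$$

Finally, $q_{i,c(x_{i+1})}(x_{i+1})=\#V_{i+1}/\#V_i$, where $V_m$ is defined like the other $V_i$ and contains $c$. Hence

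$$\sum_{i<m}z_i(x_{i+1})^2\le\frac14\sum_{i<m}\log\frac{\#V_i}{\#V_{i+1}}\le\frac14\log\#F_n.$$

The differences $\sum_xD(x)z_i(x)^2-z_i(x_{i+1})^2$ are martingale differences bounded by 1, so their sum has variance at most $m$. Therefore

$$\frac1m\sum_{i<m}\sum_{x\in X}\lambda_xz_i(x)^2\lesssim\frac{rN}4.\tag{8}$$

Combining (4)–(8) and using $r\le1-e^{-a}$, we obtain

$$m\operatorname{err}_D(h,c)\lesssim\Big(\frac{(1-a)(1-e^{-a})}2+\frac{a-1+e^{-a}}2\Big)N=\frac{ae^{-a}}2N.$$

Since $\epsilon m\ge\alpha\epsilon N$ and $\alpha\epsilon>ae^{-a}/2$, Markov's inequality shows that the error exceeds $\epsilon$ with probability $o(1)$. □

Theorems 3.1 and 4.1 turn the implication of [6] into an equivalence.

**Corollary 4.3** *For every concept class $\mathcal C$ the following are equivalent.*

1. $\operatorname{Dim}(\mathcal C)=0$.
2. $\tau(\mathcal C)=0$.
3. *$\mathcal C$ is $(\alpha,\epsilon)$-learnable for all rational $\alpha,\epsilon>0$.*

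We now show that these two theorems are the only constraints between strong dimension and the sample coefficient. In particular, neither the function $f$ nor the factor 2 in Theorem 4.1 can be improved.

**Theorem 4.4** *Let $0\le\sigma\le1$ and $\tau_0\ge0$. There is a class $\mathcal C$ with $\operatorname{Dim}(\mathcal C)=\sigma$ and $\tau(\mathcal C)=\tau_0$ if and only if*

$$\sigma\le\Theta(e\tau_0)\qquad\text{and}\qquad\tau_0\le f(2\sigma).$$

**Proof.** Necessity has been proved. Assume the two inequalities. If one of $\sigma,\tau_0$ is zero then both are, and $\mathcal B_0$ works. Otherwise choose, by continuity,

$$0<p\le e\tau_0\ \text{ with }\ \Theta(p)=\sigma,\qquad0<r\le\min\{2\sigma,1-1/e\}\ \text{ with }\ f(r)=\tau_0.$$

Let $\Phi$ be the standard normal distribution function, and let $\Phi(\gamma)=r$. Let $R_n$ be the Reed–Muller code of polynomials over GF(2) in $n$ variables of degree at most $n/2+\gamma\sqrt n/2$. By the central limit theorem, $\log\#R_n=(r+o(1))N$. Put

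$$I=\bigcup_{j\ge1}\{4^j,\dots,2\cdot4^j\},\qquad J=\{3\cdot4^j:j\ge1\}.$$

Let $\mathcal C$ consist of the languages $L$ such that, for all sufficiently large $n$:

- $L^{=n}$ has at most $pN$ ones if $n\in I$;
- $L^{=n}\in R_n$ if $n\in J$;
- $L^{=n}=0^N$ otherwise.

For the upper bounds, take rationals $p'>p$ and $\gamma'>\gamma$, and put $r'=\Phi(\gamma')$. The same three conditions with these parameters define a cover $(F_n)$ of $\mathcal C$.

*Strong dimension.* The second random language in the proof of Theorem 3.5 is empty outside the lengths in $I$. So that proof gives $\operatorname{Dim}(\mathcal C)\ge\Theta(p)=\sigma$.

Let $n\in J$ and fix a constant $b$. The first $\ell$ instances lie in $\lceil\ell2^b/N\rceil$ of the subcubes obtained by fixing the first $b$ variables. The restrictions of $F_n$ to one such subcube form a vector space of dimension $(r'+o(1))N/2^b$. As $b$ is arbitrary, $\log\pi_n(\ell)\le r'\ell+o(N)$ uniformly in $\ell$.

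Now consider the second quotient in Lemma 2.2. If $4^j\le n<3\cdot4^j$, the lengths below $4^j$ contribute $o(N)$ to the numerator, and the others satisfy (3) with $p'$. The quotient is then at most $\Theta(p')+o(1)$. If $3\cdot4^j\le n<4^{j+1}$, all lengths other than $3\cdot4^j$ contribute $o(N)$, and the quotient is at most $r'/2+o(1)$. Letting $p'\to p$ and $\gamma'\to\gamma$ gives $\operatorname{Dim}(\mathcal C)\le\max\{\Theta(p),r/2\}=\sigma$.

*Sample coefficient.* Use the learner of Theorem 4.1 at the lengths in $J$, and the first learner of Proposition 2.1 elsewhere. This gives $\tau(\mathcal C)\le\max\{p/e,f(r')\}$, and hence $\tau(\mathcal C)\le\tau_0$.

For the lower bound we use the theorem of Kudekar et al. [13] that Reed–Muller codes achieve capacity on the erasure channel under block decoding. It states the following. Let a sequence of Reed–Muller codes of increasing length have rates tending to $r^*\in(0,1)$, and select each coordinate independently with a fixed probability $\rho<1-r^*$. Then the selected set contains the support of a nonzero codeword with probability $o(1)$.

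The dual of $R_n$ is a Reed–Muller code with rate tending to $1-r$. A set is shattered by $R_n$, that is, every labelling of it extends to a codeword, exactly when it contains the support of no nonzero dual word. So for $\rho<r$, a random set of density $\rho$ is shattered by $R_n$ with probability $1-o(1)$.

Suppose that $\tau(\mathcal C)<f(r)$. By (1), $\mathcal C$ is $(\alpha,\epsilon)$-learnable for some $\alpha\ge1$ with $\alpha\epsilon<f(r)$. Choose $a\in(0,1)$ and $\rho$ with

$$1-e^{-a}<\rho<r,\qquad\alpha\epsilon<ae^{-a}/2.$$

Choose $c\in R_n$ and $x_0\in X$ uniformly and independently. Let $D$ give mass $a/m$ to every $x\ne x_0$ and the remaining mass to $x_0$. Let $T$ consist of $x_0$ and the sampled instances. By McDiarmid's inequality, $\#T=(1-e^{-a}+o(1))N$ with probability $1-o(1)$.

Let $x,y$ be two further independent uniform instances. The law of $T\cup\{x,y\}$ is invariant under permutations of $X$. It can therefore be coupled with a random set of density $\rho$ that contains it with probability $1-o(1)$. So it is shattered with probability $1-o(1)$.

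If it is shattered and $x,y$ are distinct and outside $T$, then $c(x)$ and $c(y)$ are independent fair bits given everything the learner sees. Consequently

$$\mathbb E\Big(\sum_{x\notin T}(-1)^{h(x)+c(x)}\Big)^2\le N+o(N^2).$$

With probability $1-o(1)$, the hypothesis is thus wrong on $(e^{-a}/2+o(1))N$ instances outside $T$. Each has mass $a/m$, so the error exceeds $\epsilon$.

Hence for every large $n\in J$ there are a concept in $R_n$ and a distribution on which the learner succeeds with probability less than $1/2$. The language formed by these concepts, and empty at all other lengths, is in $\mathcal C$. This is a contradiction. □

## 5 Dimension and membership-query learning

Theorems 5.1 and 5.2 of [6] bound the dimension by $\beta$ for exact learning from $(\beta+o(1))2^n$ membership queries. In this section the learner need only be approximately correct, and it may also receive random examples. We first treat the uniform distribution, by refining the counting argument of [6].

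**Theorem 5.1** *Let $\alpha,\beta,\epsilon\ge0$ be rational, with $u=e^{-\alpha}-\beta>0$. Suppose that a learner receives $\lceil\alpha N\rceil$ uniform examples and makes at most $(\beta+o(1))N$ adaptive membership queries. Suppose that, for each $L\in\mathcal C$ and all large $n$, it achieves error at most $\epsilon$ under the uniform distribution with probability at least $1/3$. Then*

$$\dim(\mathcal C)\le1-u+uH(\epsilon/u)\le\alpha+\beta+H(\epsilon).$$

*For $\alpha=0$ the first bound is attained.*

**Proof.** Fix a rational $v\in(0,u)$ and let $k=\lceil(1-v)N\rceil$. Modify the learner so that it gives up rather than read the labels of more than $k$ distinct instances, and otherwise reads exactly $k$ by making extra queries. With probability $1-o(1)$ the sample contains $(1-e^{-\alpha}+o(1))N$ distinct instances. So the success probability on members of $\mathcal C$ remains at least $1/3-o(1)$.

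For fixed coins and sampled instances, the learner is a decision tree with at most $2^k$ leaves. At a leaf that produces a hypothesis, $k$ values of the target are fixed. Success requires at most $\epsilon N$ disagreements on the other instances. So the tree succeeds on at most

$$M=2^k\,2^{(N-k)H(\epsilon N/(N-k))}$$

concepts. By averaging, at most $5M$ concepts have success probability at least $1/5$.

The concepts whose success probability, computed to within $1/20$, is at least $1/4$ form a cover together with $0^N$. By Lemma 2.2, $\dim(\mathcal C)\le1-v+vH(\epsilon/v)$. Let $v$ tend to $u$. The second inequality follows from $1-e^{-\alpha}\le\alpha$ and $uH(\epsilon/u)\le H(\epsilon)$.

For $\alpha=0$, consider the languages that, for large $n$, have at most $\epsilon N$ ones outside the first $\lceil\beta N\rceil$ instances. They are learned by querying those instances and answering 0 elsewhere. Apply Lemma 2.4 with bias $1/2$ on those instances and bias $q<\min\{\epsilon/u,1/2\}$ on the others, taking $q=0$ if $\epsilon=0$. At each length the bits of larger entropy come first, so the dimension is at least $\beta+uH(q)$. Let $q$ tend to $\min\{\epsilon/u,1/2\}$. □

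For distribution-free learners, even $o(1/\epsilon)2^n$ examples add nothing to the dimension.

**Corollary 5.2** *Let $\beta\in[0,1)$. Suppose that, for every rational $\epsilon>0$, $\mathcal C$ is $(\alpha_\epsilon,\epsilon)$-learnable with the help of $(\beta+o(1))N$ membership queries, where $\alpha_\epsilon=o(1/\epsilon)$. Then $\dim(\mathcal C)\le\beta$.*

**Proof.** We may assume that $\beta$ is rational and $\alpha_\epsilon\ge1$. Fix a rational $\eta\in(0,1)$ with $e^{-2\eta}>\beta$. Run the learner on the mixture that gives weight $\eta/\alpha_\epsilon$ to the uniform distribution and the remaining weight to $0^n$.

With probability $1-o(1)$, at most $2\eta N$ examples come from the uniform component. The run can therefore be simulated, up to $o(1)$ in total variation, with $\lceil2\eta N\rceil$ uniform examples and one additional query. Error $\epsilon$ under the mixture implies error at most $\alpha_\epsilon\epsilon/\eta$ under the uniform distribution.

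Theorem 5.1 gives $\dim(\mathcal C)\le2\eta+\beta+H(\alpha_\epsilon\epsilon/\eta)$. Let $\epsilon\to0$ and then $\eta\to0$. □

The bound is optimal, by the case $\alpha=\epsilon=0$ of Theorem 5.1, which is Theorem 5.3 of [6].

## 6 Future work

All our results concern polynomial space, and they make no claim about polynomial-time dimension. Within polynomial space, we have not determined the largest dimension of an $(\alpha,\epsilon)$-learnable class for a single pair with $\alpha<1$. Nor have we found the exact trade-off for distribution-free learners that combine $\beta2^n$ membership queries with $\tau2^n/\epsilon$ examples when both $\beta$ and $\tau$ are positive.
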